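# A CLOSED GRAPH THEOREM FOR MAXIMAL OPERATORS IN W^{1,1} AND BV

Claude

*Autonomous unpublished manuscript*

A convex operator with values in a Sobolev space need not be continuous, because the ordering cone is not normal. We show that maximal operators are nevertheless automatically continuous at the endpoint p = 1, in every dimension. The operators treated are generated by dilation-invariant families of bounded, compactly supported probability kernels that satisfy a mild translation condition. They include the centred and uncentred Hardy–Littlewood operators of every convex body. If such an operator M merely carries W^{1,1} into BV_loc, then u ↦ ∇Mu is bounded and continuous from W^{1,1} to L¹. For uncentred polytopes and balls, the same hypothesis gives norm continuity on all of BV. For uncentred cubes the hypothesis is known, so both conclusions are unconditional.

## 1. THE SOBOLEV CASE

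### 1.1 Motivation

Borwein (1981, Lemma 4 and Corollary 9) shows that a convex operator between complete metrizable spaces, with closed epigraph, is continuous on the core of its domain when the ordering cone is normal. He singles out spaces of Sobolev type as the natural ones in which normality fails. The hypothesis cannot simply be dropped (see also Carioli and Veselý (2013)).

*Example 1:* Take a smooth χ ≠ 0 supported in (½, 1), and define f : ℝ → W^{1,1}(0,1) by

$$f(t)(x)=\|\chi''\|_\infty t^2+\sum_{k\ge1}4^{-k}\chi(2^kt)\sin(4^kx).$$

Then f is convex for the pointwise order, is locally bounded and has closed epigraph. It is discontinuous at 0.

The most studied convex operators on Sobolev spaces are maximal operators. For p > 1, the Hardy–Littlewood operator is bounded on W^{1,p} (Kinnunen (1997)) and continuous there (Luiro (2007)). For p = 1 one may ask three things:

- Does the operator take its values in the right space?
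- Is it bounded?
- Is it continuous?

The first two questions go back to Hajłasz and Onninen (2004), and the third to Carneiro, Madrid and Pierce (2017). For a normal cone, Borwein's theorem would make them one question. We prove that they are one question here as well.

### 1.2 Some Notation and Standard Facts

We work in ℝ^d, d ≥ 1, and write B_r = B(0,r) and B = B_1. The space BV has norm ‖u‖₁ + ‖Du‖, where ‖Du‖ = |Du|(ℝ^d). We write Du = ∇u dx + D^s u. The singular part D^s u is the sum of a Cantor part and a jump part. The value of u at a Lebesgue point is ũ.

We use the coarea formula, the chain rule, and the Poincaré and relative isoperimetric inequalities. We also use the following facts; see Ambrosio, Fusco and Pallara (2000, Chapter 3).

(F1) If G_n → G locally in measure on an open set O, with G finite a.e., then |DG|(O) ≤ lim inf |DG_n|(O). When the right side is finite, G lies in BV_loc(O). (Truncate to reduce to convergence in L¹_loc.)

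(F2) One has |D max(G,H)| ≤ |DG| + |DH|. A BV function is approximately differentiable a.e., and ∇G = ∇H a.e. on {G = H}.

(F3) Outside an ℋ^{d−1}-null set, which is also |Du|-null, every point is a Lebesgue point or a jump point of u. The jump set is rectifiable. The measure Du vanishes on each set {ũ = c}. On a hyperplane it equals its jump part and is normal to the hyperplane.

For a finite measure or integrable function λ, put 𝓜λ(x) = sup_r r^{−d}|λ|(B(x,r)). Then |{𝓜λ > t}| ≤ C‖λ‖/t.

### 1.3 Maximal Operators

Let 𝒦₁ be a non-empty set of Borel functions. Put 𝒦_r = {r^{−d}k(·/r) : k ∈ 𝒦₁} and 𝒦 = ⋃_{r>0} 𝒦_r. We call r the *radius* of a member of 𝒦_r.

*DEFINITION 1:* The family 𝒦 is *admissible* if there is a constant Λ such that every k ∈ 𝒦₁ satisfies

$$0\le k\le\Lambda 1_B,\qquad \int k=1, \tag{1.1}$$

and, whenever |h| ≤ 1, there is k′ ∈ 𝒦 with

$$k(\cdot+h)\le k'+\Lambda|h|\quad\text{a.e.} \tag{1.2}$$

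For locally integrable u set

$$A_ku(x)=\int k(y)u(x+y)\,dy,\qquad Nu=\sup_{k\in\mathcal K}A_ku,\qquad Mu=N|u|. \tag{1.3}$$

The operators N_{≤ℓ} and N_{>ℓ} are obtained by restricting the radius. The operator N is sublinear. It commutes with translations, dilations and the addition of constants.

*Example 2:* Let K be a compact convex body, scaled to have diameter less than 1.

(a) If 0 ∈ int K, the single kernel 1_K/|K| generates the *centred* operator of K.

(b) The kernels 1_{K−a}/|K|, a ∈ K, generate the *uncentred* operator of K. Here Nu(x) is the supremum of the averages of u over all bodies b + rK that contain x.

(c) Any uniformly Lipschitz family satisfying (1.1) is admissible, with k′ = k.

In (a) and (b), condition (1.2) follows on enlarging the body by a factor 1 + C|h|.

Two estimates will be used throughout. First,

$$|Nu-Nv|\le N|u-v|\le\Lambda\,\mathcal M(u-v). \tag{1.4}$$

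So N and its restrictions turn convergence in L¹ into convergence in measure. Second, for k ∈ 𝒦_r,

$$|\nabla A_ku(x)|\le\Lambda r^{-d}|Du|(B(x,r)). \tag{1.5}$$

So N_{>ℓ}u is Lipschitz on B(z,ℓ), with constant at most Λ sup_{r>ℓ} r^{−d}|Du|(B(z,2r)).

### 1.4 The Closed Graph Theorem

*THEOREM 1: For an admissible family the following are equivalent.*

*(a) Mu ∈ BV_loc(ℝ^d) for every compactly supported u ∈ W^{1,1}(ℝ^d).*

*(b) There is C such that ‖DMu‖ ≤ C‖Du‖ for every u ∈ BV.*

*(c) M maps W^{1,1} into W^{1,1}_loc, and u ↦ ∇Mu is continuous from W^{1,1} to L¹.*

*(d) M maps W^{1,1} into W^{1,1}_loc, and there is C such that*

$$\int\Phi(|\nabla Mu|)\le\int\Phi(C|\nabla u|) \tag{1.6}$$

*for all u ∈ W^{1,1} and all convex Φ : [0,∞) → [0,∞) with Φ(0) = 0.*

*THEOREM 2: Let M be the uncentred operator of a convex polytope or of a Euclidean ball, and suppose that (a) holds. Then Mu ∈ W^{1,1}_loc for every u ∈ BV, and u ↦ ∇Mu is continuous from BV, with its norm, to L¹.*

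Weigt (2021, Theorem 1.1) proved that the uncentred operator of axis-parallel cubes satisfies ‖DMu‖ ≤ C_d‖Du‖. This gives the following.

*COROLLARY 3: For uncentred axis-parallel cubes, in every dimension, u ↦ ∇Mu is a continuous map from BV(ℝ^d) to L¹(ℝ^d; ℝ^d), and DMu has no singular part.*

Let us compare these statements with earlier work. On the line, boundedness is due to Tanaka (2002) and Aldaz and Pérez Lázaro (2007) in the uncentred case, and to Kurka (2015) in the centred case. Continuity on W^{1,1}(ℝ) then needed separate arguments, given by Carneiro, Madrid and Pierce (2017) and by González-Riquelme (2023). Carneiro, González-Riquelme and Madrid (2022) treat radial data.

In the plane, OpenAI (2026) proves boundedness for centred discs. The closest result to Theorem 1 is that of Long (2026, Corollary 10.11). It gives continuity on W^{1,1} for centred convex bodies that satisfy a "signed-band" estimate, which is verified there for certain classes of bodies. Theorem 1 assumes only the plainly necessary condition (a), and it includes uncentred families.

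For the norm of BV, Carneiro, Madrid and Pierce (2017, Question B) asked about the uncentred operator on the line. González-Riquelme and Kosz (2021) answered that question, without requiring u to be integrable. We know of no earlier result of this kind for d ≥ 2. Lahti (2021) passed from BV to Sobolev regularity of the uncentred ball maximal function when Du has no Cantor part.

We do not establish (a) for any new operator. In particular, Theorem 2 is conditional for balls when d ≥ 2. Kernels of unbounded support, such as the heat kernel, are not covered.

The proofs rest on one observation. Whatever N does to a function on a small ball can be reproduced many times inside another function, at a controlled cost. Baire's theorem limits the total effect, and so limits each copy.

### 1.5 Transplantation

Fix κ ≥ 2 with Λ(3/κ)^d|B_3| ≤ ½, and put R = κ + 2. Fix smooth functions φ and χ with values in [0,1] such that:

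- φ = 1 on B_{κ+1}, and φ has compact support in B_R;
- χ = 1 on B_2, and χ has compact support in B_3.

*LEMMA 4: Let g ∈ L¹(B_R), let a ≥ Λ(3/κ)^d ∫_{B_R}|g|, and put*

$$w=\varphi g+4a\chi. \tag{1.7}$$

*Let Z be a finite 2R-separated set containing 0, and let V = V₀ + Σ_{z∈Z} w(· − z), where NV₀ ≤ β on B. Then on B*

$$N_{\le1}(V_0+g)\le NV-4a\le\max\{N_{\le\kappa}(V_0+g),\ \beta-a\}. \tag{1.8}$$

PROOF: We have V = V₀ + g + 4a on B_2, and V ≤ V₀ + g + 4a on B_{κ+1}. This gives the first inequality, and the second for radii up to κ.

Let x ∈ B and k ∈ 𝒦_r with r > κ. The balls B(z,R) are disjoint, so at most ((r+2R)/R)^d ≤ (3r/κ)^d of them meet B(x,r). Hence

$$A_kV(x)\le\beta+\Lambda(3/\kappa)^d\Big(\int_{B_R}|g|+4a|B_3|\Big)\le\beta+3a.\qquad\square$$

*From now on we assume condition (a) of Theorem 1.*

*PROPOSITION 5: There is C with the following property. For every u ∈ BV, of either sign, and every ball B(z,ℓ), there is a function G on that ball with*

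$$N_{\le\ell}u\le G\le Nu\ \text{ a.e.},\qquad |DG|(B(z,\ell))\le C\,|Du|\big(B(z,(R+1)\ell)\big). \tag{1.9}$$

PROOF: Let X be the closed cone of non-negative functions in W^{1,1} that vanish outside B. The functional p(V) = |DNV|(B) is finite on X by (a). It is lower semi-continuous by (1.4) and (F1). By Baire's theorem there are u₀ ∈ X, δ > 0 and m such that

$$p(V)\le m\quad\text{whenever }V\in X,\ \|V-u_0\|_{W^{1,1}}\le\delta. \tag{1.10}$$

Replace u₀ by a nearby non-zero smooth function, truncate it just below its maximum, and decrease δ. We may then suppose that u₀ equals its maximum β₀ > 0 on an open cube S ⊂ B.

By translation and dilation, take B(z,ℓ) = B. First let g be smooth and non-constant on a neighbourhood of the closure of B_R, with mean zero on B_R. Form w as in (1.7), with the least permitted a. If w = 0 there is nothing to prove. Poincaré's inequality gives ‖w‖_{W^{1,1}} ≤ C∫_{B_R}|∇g|.

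For small ε choose n ≥ cε^{−d} disjoint balls B(z_i, Rε) in S, and put

$$V=u_0+t\sum_{i=1}^n w\Big(\frac{\cdot-z_i}{\varepsilon}\Big),\qquad t=\frac{\delta}{n\varepsilon^{d-1}\|w\|_{W^{1,1}}}.$$

Then ‖V − u₀‖_{W^{1,1}} ≤ δ. Since t → 0 with ε, we have V ∈ X for small ε. By (1.10), some i satisfies |DNV|(B(z_i,ε)) ≤ m/n. Put

$$G(x)=t^{-1}\big(NV(z_i+\varepsilon x)-\beta_0\big)-4a.$$

Then |DG|(B) ≤ (m/δ)‖w‖_{W^{1,1}}.

Apply Lemma 4 with V₀ = t^{−1}(u₀(z_i + ε·) − β₀). This function is non-positive and vanishes on B_R, so we may take β = 0. Any kernel of radius κ shows that N_{≤κ}g ≥ −a on B. Therefore

$$N_{\le1}g\le G\le N_{\le\kappa}g\ \text{ on }B,\qquad |DG|(B)\le C\int_{B_R}|\nabla g|.$$

Adding a constant removes the condition on the mean, and constant g are trivial.

For u ∈ BV, apply this to the mollifications of u. The upper and lower bounds converge in measure. By Poincaré's inequality the corresponding functions G are bounded in BV(B). Any limit point in L¹(B) satisfies (1.9). □

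### 1.6 Control of Concentration

*PROPOSITION 6: There is C₀ such that the following hold for u ∈ BV and F = Nu.*

*(i) For every ball,*

$$\frac{|DF|(B(z,\ell))}{|B_\ell|}\le C_0\sup_{r\ge\ell}\frac{|Du|(B(z,r))}{|B_r|}. \tag{1.11}$$

*In particular,*

$$\|DNu\|\le C_0\|Du\|. \tag{1.12}$$

*(ii) For each open set O and each λ > 0 there is a union W of disjoint balls centred in O such that λ|W| ≤ |Du|(W) and*

$$|D^sF|(O)+\int_O(|\nabla F|-C_0\lambda)_+\le5^dC_0\lambda|W|. \tag{1.13}$$

*(iii) If u ≥ 0, then for T > 0*

$$|DF|(\{|x|\ge T\})\le C\,|Du|(\{|x|\ge T/2\})+C\|u\|_1/T. \tag{1.14}$$

PROOF: (i) With G as in (1.9),

$$F=\max(G,\ N_{>\ell}u)\quad\text{a.e. on }B(z,\ell). \tag{1.15}$$

Now (F2) and (1.5) give (1.11). Letting ℓ → ∞ gives (1.12).

(ii) Let Ω be the set of z such that |Du|(B(z,ℓ)) > λ|B_ℓ| for some ℓ. By (1.11) and differentiation of measures, |DF| ≤ C₀λ dx outside Ω. So the left side of (1.13) is at most |DF|(O∩Ω).

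For z ∈ O∩Ω choose such an ℓ larger than half the supremum of all such radii. Vitali's lemma selects disjoint balls B^j from these, with the balls 5B^j covering O∩Ω. By (1.11), |DF|(5B^j) ≤ 5^d C₀λ|B^j|. Take W = ⋃B^j.

(iii) Scaling (1.2) gives, for |h| ≤ ℓ,

$$N_{>\ell}u(x)\le F(x+h)+\Lambda|h|\ell^{-d-1}\|u\|_1 .$$

Thus |∇F| ≤ Λℓ^{−d−1}‖u‖₁ a.e. on {F = N_{>ℓ}u}. By (1.15) and (F2),

$$|DF|(B(z,\ell))\le C\,|Du|\big(B(z,(R+1)\ell)\big)+C\|u\|_1/\ell .$$

Take ℓ = |z|/(2R+2). Each annulus 2^jT ≤ |x| ≤ 2^{j+1}T is covered by a bounded number of such balls centred in it. Summing over j ≥ 0 gives (1.14). □

*PROPOSITION 7: Let u_n → u in BV, with u_n ≥ 0. Put F_n = Nu_n and F = Nu. Suppose that ∇F_n → ∇F locally in measure, and that*

$$|DF_n-\nabla F\,dx|\to\omega\quad\text{weak}^*. \tag{1.16}$$

*Then ω ≤ C|D^s u|. If ω = 0, then ‖DF_n − ∇F dx‖ → 0.*

PROOF: Let O be bounded and open. Pointwise,

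$$|\nabla F_n-\nabla F|\le\min\{|\nabla F_n-\nabla F|,\ C_0\lambda+|\nabla F|\}+(|\nabla F_n|-C_0\lambda)_+ .$$

The first term tends to zero in L¹(O), by dominated convergence. So (1.13) gives ω(O) ≤ C lim sup |Du|(W_n). Here |W_n| ≤ C/λ, and W_n lies within distance Cλ^{−1/d} of O.

Let λ → ∞. We obtain ω(O) ≤ C|D^s u|(cl O), and the first assertion follows by regularity. The second follows from (1.14), which controls the tails uniformly in n. □

By (1.12), condition (1.16) can always be arranged by passing to a subsequence.

### 1.7 A Proof of Theorem 1

Each of (b), (c) and (d) implies (a). Assume (a). Then (b) follows from (1.12). For u ∈ W^{1,1}, Proposition 7 applied to the constant sequence |u| shows that D^s Mu = 0.

To prove (d), apply Proposition 6(ii) to |u| with O = ℝ^d. Since λ|W| ≤ ∫_W|∇u|, we have λ|W| ≤ 2∫(|∇u| − λ/2)_+. With s = C₀λ this gives

$$\int(|\nabla Mu|-s)_+\le5^d\int(2C_0|\nabla u|-s)_+\le\int(2\cdot5^dC_0|\nabla u|-s)_+ .$$

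The same holds for s = 0 by a limit. Each Φ in (d) is an integral of the functions (t − s)_+, s ≥ 0, against a positive measure. So (1.6) follows.

For (c) we use convexity in the space of measurable functions, where the cone *is* normal. Let 0 ≤ u ∈ W^{1,1}, fix a unit vector e, and put

$$q_t(u)=\frac{N(u+t\,\partial_eu)-Nu}{t}\qquad(t\ne0).$$

By (1.4) and translation invariance,

$$\Big|q_t(u)-\frac{Nu(\cdot+te)-Nu}{t}\Big|\le\Lambda\,\mathcal M\Big(\frac{u(\cdot+te)-u}{t}-\partial_eu\Big).$$

Hence q_t(u) → ∂_e Nu in measure as t → 0 from either side. Since N is convex, q_t(u) increases with t. Therefore

$$q_{-t}(u)\le\partial_eNu\le q_t(u)\quad\text{a.e.}\qquad(t>0). \tag{1.17}$$

Now let 0 ≤ u_n → u in W^{1,1}. For fixed t, (1.4) shows that q_{±t}(u_n) → q_{±t}(u) in measure. Apply (1.17) to u_n, let n → ∞, and then let t → 0. It follows that ∇Nu_n → ∇Nu in measure.

As D^s u = 0, Proposition 7 gives convergence in L¹ along a subsequence of every subsequence, and so along the whole sequence. Finally, u ↦ |u| is continuous on W^{1,1}. This proves (c). □

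## 2. THE CASE OF BOUNDED VARIATION

### 2.1 A Reduction

We now prove Theorem 2. So N is the uncentred operator of K, where K is a polytope or a ball, and (a) holds. Let u_n → u in BV. We may pass to subsequences freely, and we suppose that Σ‖u_n − u‖_{BV}^{1/2} < ∞.

First, |u_n| → |u| in BV. Indeed, Σ|u_n − u| lies in BV, so it has a finite upper approximate limit ℋ^{d−1}-a.e. The Lebesgue values and one-sided traces of u_n therefore converge ℋ^{d−1}-a.e. to those of u. Off the jump sets, D|u_n| = sgn(ũ_n)Du_n, and Du vanishes on {ũ = 0}. On the jump sets, the jumps of |u_n| are dominated by the sum of the absolute jumps of u and of all the u_j − u. Dominated convergence applies to both parts.

We may thus assume that u_n ≥ 0. By (1.12) we may also assume that u ≠ 0. Put F_n = Nu_n, F = Nu and μ = |Du|.

We show first that ∇F_n → ∇F a.e. We then show that the measure ω of (1.16) gives no mass to the Cantor part or to the jump part of μ.

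### 2.2 Stability of the Marginal Values

The number F(x) is the value of a finite dimensional program:

$$F(x)=\sup\{m(b,r)\mid x\in b+rK\},\qquad m(b,r)=\frac1{|K|}\int_Ku(b+ry)\,dy. \tag{2.1}$$

Define m_n in the same way from u_n. The objective m need not be differentiable when a face of the body lies on the jump set of u.

*PROPOSITION 8: ∇F_n → ∇F almost everywhere.*

PROOF: For almost every x the following hold.

- The functions u, u_n, F and F_n have Lebesgue points at x, with their given values, and are approximately differentiable there.
- Both 𝓜(u_n − u)(x) and 𝓜(Du_n − Du)(x) tend to 0. Hence F_n(x) → F(x), u_n(x) → u(x) and ∇u_n(x) → ∇u(x).
- |Du − ∇u(x)dy|(B(x,r)) = o(r^d).
- If F_n(x) = u_n(x), then ∇F_n(x) = ∇u_n(x). The same holds for F and u.

Fix such an x. We shall use the remark that

$$F_n(x+h)\ge F_n(x)+p\cdot h-\varepsilon|h|\ \text{ for small }h\quad\Longrightarrow\quad|\nabla F_n(x)-p|\le\varepsilon. \tag{2.2}$$

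If F_n(x) = u_n(x), put (b_n,r_n) = (x,0). Otherwise the program for F_n(x) has a solution (b_n,r_n). Since F(x) > 0, these pairs are bounded. It suffices to treat a subsequence along which they converge to some (b,r).

*Case r = 0.* Then F(x) = u(x), so ∇F(x) = ∇u(x). For indices with r_n = 0 we have ∇F_n(x) = ∇u_n(x). For the others, translate the optimal body by h. By (1.5), the premise of (2.2) holds with p = ∇u(x) and

$$\varepsilon=Cr_n^{-d}\,|Du_n-\nabla u(x)\,dy|(B(x,2r_n)),$$

which tends to 0.

*Case r > 0.* Then Q = b + rK is optimal for F(x). We claim that, for x outside a further null set, there is a linear map h ↦ (b′,r′) with two properties.

(α) If (b̃,r̃) is near (b,r) and feasible for x, then (b̃+b′, r̃+r′) is feasible for x + h when h is small.

(β) The field X(y) = b′ + r′(y−b)/r satisfies |X·Du|(∂Q) = 0.

Let K be a ball, with d ≥ 2. If x ∈ int Q, take (b′,r′) = 0. Distinct spheres meet in μ-null sets, so only countably many spheres have positive μ-measure. Discard their union. If x ∈ ∂Q we then have μ(∂Q) = 0, and we take (b′,r′) = (h,0).

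Let K = {y : n_i·y ≤ c_i} be a polytope, and put t_i(b,r) = n_i·b + rc_i. Let I be the set of i for which the hyperplane {n_i·y = t_i(b,r)} has positive μ-measure. Let J be the set of i with n_i·x = t_i(b,r). Then (x,b,r) lies in the affine space

$$\{(\bar x,\bar b,\bar r):\ t_i(\bar b,\bar r)=t_i(b,r)\ (i\in I),\quad t_i(\bar b,\bar r)=n_i\cdot\bar x\ (i\in J)\}.$$

Only countably many affine spaces arise in this way. Project each of them to the first factor, and discard the images that are not all of ℝ^d. For the remaining x there is a linear map with t_i(b′,r′) = 0 for i ∈ I and t_i(b′,r′) = n_i·h for i ∈ J.

The equations for J give (α). The equations for I say that X is tangent to every facet of Q that can carry mass. By (F3) this gives (β), and the claim is proved.

Let θ_δ be an even mollifier. For u∗θ_δ in place of u, the derivative of m at (b̃,r̃) in the direction (b′,r′) is

$$|\tilde Q|^{-1}\int\theta_\delta*(\tilde X1_{\tilde Q})\cdot dDu,$$

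where Q̃ and X̃ correspond to (b̃,r̃). Let (b̃,r̃,δ) → (b,r,0). Off ∂Q the integrand tends boundedly to X1_Q. On ∂Q it differs by o(1) from a bounded multiple of X. By (β), the derivative tends to

$$p\cdot h:=|Q|^{-1}\int_QX\cdot dDu.$$

So for each ε > 0, all (b̃,r̃) near (b,r) and all small h,

$$|m(\tilde b+b',\tilde r+r')-m(\tilde b,\tilde r)-p\cdot h|\le\varepsilon|h|.$$

Near (b,r), the Lipschitz constant of m_n − m is at most C‖Du_n − Du‖. Now (α) and (2.2) give ∇F_n(x) → p. The same argument for F gives ∇F(x) = p. □

Pass to a subsequence satisfying (1.16). By Proposition 7, ω ≤ C|D^s u|. At |D^s u|-almost every x the derivative dω/dμ exists, and

$$\rho^d+\int_{B(x,\rho)}|\nabla F|=o\big(\mu(B(x,\rho))\big)\qquad(\rho\to0). \tag{2.3}$$

At such a point we also have

$$\liminf_{\rho\to0}\frac{\mu(B(x,3\rho))}{\mu(B(x,\rho))}<\infty, \tag{2.4}$$

since otherwise μ(B(x,ρ)) would decay faster than every power of ρ.

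Finally, the points where μ has infinite upper (d−1)-density form an ℋ^{d−1}-null set. So for μ-almost every x there is an integer k with

$$\mu(B(x,r))\le kr^{d-1}\quad\text{for all }r>0. \tag{2.5}$$

### 2.3 The Cantor Part

The density argument in the next lemma follows that of Lahti and Weigt (2025) for the centred operator. It is simpler in the uncentred case.

*LEMMA 9: F > ũ almost everywhere with respect to the Cantor part of μ.*

PROOF: Let Z be the set of Lebesgue points at which F ≤ ũ. Suppose that Z has positive Cantor measure. Choose x ∈ Z that satisfies (2.4), is a μ-density point of Z, and is a μ-Lebesgue point of dDu/dμ.

Rescale u from B(x,ρ) to a function u^ρ on B with mean zero and variation one. By (2.4) there is a sequence ρ → 0 along which |Du^ρ|(B_{1/3}) stays away from zero. Along a subsequence, u^ρ → γ in L¹(B). The direction of Du^ρ is asymptotically constant, so testing against a cut-off function shows that γ is not constant.

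Choose a body Q = b + rK ⊂ B on which γ is not constant. Let m_ρ and m be the means of u^ρ and γ over Q. By (F1),

$$\liminf|D\min(u^\rho,m_\rho)|(\operatorname{int}Q)\ge|D\min(\gamma,m)|(\operatorname{int}Q)>0.$$

The measure on the left is at most |Du^ρ|. It is carried by the jump set and the set {ũ^ρ < m_ρ}. Since Nu^ρ ≥ m_ρ on Q, neither set meets the rescaled Z inside Q. This contradicts the choice of x as a density point. □

*PROPOSITION 10: dω/dμ = 0 almost everywhere with respect to the Cantor part of μ.*

PROOF: Take a typical point and translate it to 0. By Lemma 9 there are rationals with ũ(0) < s < t < F(0). We may assume that (2.3)–(2.5) hold, and that 0 is a μ-density point of

$$\Sigma=\{y:\ \tilde u(y)<s,\ \ \mu(B(y,r))\le kr^{d-1}\text{ for all }r\}.$$

Let μ₀ be the restriction of μ to Σ, and put μ₁ = μ − μ₀. Then every ball of radius r has μ₀-measure at most k(2r)^{d−1}. Also |D(u−s)_+| ≤ μ₁, and μ₁(B_ρ) = o(μ(B_ρ)).

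Fix r₀ such that Λr^{−d}∫_{B_{2r}}(u−s)_+ < (t−s)/2 for r ≤ r₀. Below, ρ is small and n is large in terms of ρ. Constants depend on neither.

On B_ρ, one fixed kernel shows that F_n > t, while all averages of u_n with radii in [ρ,r₀] are at most t. The function H = N_{>r₀}u_n is Lipschitz, with a constant independent of n.

Let ζ be a cut-off function equal to 1 on B_{2ρ} and supported in B_{3ρ}, with |∇ζ| ≤ C/ρ. Put

$$z_n=\zeta\big((u-s)_++|u_n-u|\big).$$

The function (u−s)_+ vanishes on at least half of B_{3ρ}. So Poincaré's inequality gives lim sup_n ‖Dz_n‖ ≤ Cμ₁(B_{3ρ}).

By (1.12) and the coarea formula, there is τ ∈ (0, t−s) such that O = {Nz_n > τ} has perimeter at most C‖Dz_n‖. This set has finite measure. On B_ρ∖O we have N_{≤ρ}u_n ≤ t, and therefore

$$F_n=H\quad\text{on }B_\rho\setminus O. \tag{2.6}$$

Let ν be the sum of |D1_O|, |Du_n − Du| and the restriction of μ₁ to B_{3ρ}. Then

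$$\limsup_n\|\nu\|\le C\mu_1(B_{3\rho})=o(\rho^{d-1}). \tag{2.7}$$

By the relative isoperimetric inequality, there is θ = θ(d) > 0 such that ν(B(y,r)) > θr^{d−1} whenever O fills exactly a quarter of B(y,r). Put

$$Y=\{y\in B_\rho:\ \nu(B(y,r))>\theta r^{d-1}\text{ for some }r\}.$$

By (2.7), only radii r < ρ occur here.

If y ∈ B_ρ∖Y, then O fills less than a quarter of every ball about y, by continuity in the radius. By (2.6), y is not a jump point of F_n − H, and if it is a Lebesgue point the value there is 0. So (F3) gives

$$|DF_n|(B_\rho\setminus Y)=|DH|(B_\rho\setminus Y)\le C\rho^d.$$

For y ∈ Y choose a radius ℓ as in the definition of Y, larger than half the supremum of such radii. We claim that |Du_n|(B(y,r)) ≤ Cr^{d−1} for all r ≥ 2ℓ. For r ≤ 2ρ this holds because |Du_n| ≤ μ₀ + ν on B_{3ρ}. For r > 2ρ, use |Du_n| ≤ μ + ν and (2.5) at the origin.

Hence (1.11) gives

$$|DF_n|(B(y,5\ell))\le C\ell^{d-1}\le C\nu(B(y,\ell)).$$

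By Vitali's lemma, |DF_n|(Y) ≤ C‖ν‖. Combining the two estimates and letting n → ∞,

$$\omega(B_\rho)\le C\mu_1(B_{3\rho})+C\rho^d+\int_{B_\rho}|\nabla F|.$$

Divide by μ(B_ρ), and let ρ → 0 along a sequence given by (2.4). The right side tends to zero. □

### 2.4 The Jump Part

Here we use transplantation again. Concentration at a jump would be produced by a perturbation that costs almost nothing and leaves the jump in place. The same jump could then be used repeatedly, which would violate (1.12).

*LEMMA 11: Suppose that ω gives positive mass to the jump set of u. Then there are a unit vector e and a constant c₀ > 0 such that, for every η > 0, some function v has the following properties.*

*(i) On B_R, v = 1_A + g. Here ‖g‖_{BV(B_R)} ≤ η and A = {y′ + se : y′ ⊥ e, s > h(y′)}, where h is C¹ and |h|, |∇h| ≤ η for |y′| ≤ R.*

*(ii) Nv ≥ 1 − η on B.*

*(iii) Every G with N_{≤1}v ≤ G ≤ Nv on B satisfies |DG|(B) ≥ c₀.*

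PROOF: Choose a typical jump point x at which dω/dμ > 0. Let its traces be u⁺ > u⁻, and let the normal e point towards u⁺.

By rectifiability and differentiation of measures, x lies on a C¹ hypersurface, normal to e at x, whose upper side A₀ has the following property. The function g₀ = u − u⁻ − (u⁺−u⁻)1_{A₀} satisfies

$$|Dg_0|(B(x,\rho))=o(\rho^{d-1}),\qquad\int_{B(x,\rho)}|g_0|=o(\rho^d).$$

Put v = (u_n(x+ρ·) − u⁻)/(u⁺−u⁻), with ρ small and then n large. This gives (i).

There are arbitrarily small bodies that contain x and lie in the half-space {(y−x)·e ≥ 0}. So some fixed kernel k has A_k u(x) > u⁺ − η(u⁺−u⁻). Since A_k u is continuous and A_k u_n → A_k u uniformly, (ii) follows.

By (2.5) and (1.5), N_{>1}v is Lipschitz on B, with a constant L independent of η. Since dω/dμ(x) > 0, (2.3) provides c > 0 with the following property: for each fixed δ ∈ (0,1), we have |DNv|(B_δ) ≥ cδ^{d−1} once ρ is small and n is large.

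Fix δ so that c₀ = cδ^{d−1} − L|B_δ| > 0. For G as in (iii) we have Nv = max(G, N_{>1}v). Now (F2) gives |DG|(B_δ) ≥ c₀. □

*PROPOSITION 12: ω gives no mass to the jump set of u.*

PROOF: Suppose otherwise, and take e and c₀ from Lemma 11. Call V = 1_E + W a *configuration* if W is smooth with compact support, E is a bounded set of finite perimeter, and there are finitely many closed (d−1)-cubes S perpendicular to e, called *facets*, such that:

- their projections along e are disjoint, with total area in (½, 1];
- near each facet, E coincides with the half-space above it.

When d = 1 there is one facet, a point, and its area is 1.

We show that there are constants c₁ > 0 and C such that each configuration, for each small η > 0, gives rise to another one, V′ = 1_{E′} + W′, with

$$\operatorname{Per}E'\le\operatorname{Per}E+C\eta,\qquad\|\nabla W'\|_1\le(1+4C_0)\|\nabla W\|_1+C\eta, \tag{2.8}$$

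$$\|DNV'\|\ge\|DNV\|+c_1/2. \tag{2.9}$$

This suffices. Start with a cube E and W = 0, and repeat the construction j times, with η small in terms of j. Then ‖DV‖ stays below a fixed bound while ‖DNV‖ ≥ jc₁/2. For large j this contradicts (1.12).

Put c₁ = c₀(2R)^{1−d}/4.

*Step 1: setting aside the existing variation.* At a point x of a facet, small bodies above the facet give NV(x) ≥ 1 + W(x). Also NV is lower semi-continuous, and for each r > 0

$$\limsup_{y\to x}NV(y)\le\max\Big\{1+\sup_{B(x,2r)}W,\ N_{>r}V(x)\Big\}.$$

So NV is continuous at x, and by (F3) the facets are |DNV|-null. Choose a closed neighbourhood T of the facets with |DNV|(T) < c₁/8.

*Step 2: raising the facets.* Put f = N|W|. This function is Lipschitz, dominates |W| and vanishes at infinity. Integrating along lines parallel to e and using (1.12),

$$\sum_S\int_Sf\le\|\nabla f\|_1\le C_0\|\nabla W\|_1. \tag{2.10}$$

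Subdivide the facets and shrink them slightly, so that f oscillates by at most η on each. Put α_S = max_S f + η. Let W₁ equal α_S on the slab S + (−σ,σ)e, and let it equal W off the slabs.

As σ → 0, W₁ → W in L¹ and the sides of the slabs contribute vanishing variation. On S we have 0 ≤ α_S − W ≤ 2f + 2η. So (2.10) gives, for small σ,

$$\|DW_1\|\le(1+4C_0)\|\nabla W\|_1+5\eta. \tag{2.11}$$

Choose slightly smaller concentric cubes S⁻, with total area still above ½. Choose r₀ so that the 2r₀-neighbourhood of each S⁻ projects into the projection of S, and so that f < α_S − η/2 on that neighbourhood.

Let x be within r₀ of S⁻. Averages of W₁ at x with radius at most r₀ do not exceed α_S. Averages with larger radius do not exceed f(x) + Λr₀^{−d}‖W₁ − W‖₁. Hence, for small σ,

$$NW_1\le\alpha_S\quad\text{near }S^-. \tag{2.12}$$

*Step 3: inserting the copies.* Take v, g and h from Lemma 11. Form w as in (1.7), with

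$$a=\max\Big\{\eta,\ \Lambda(3/\kappa)^d\int_{B_R}|g|\Big\}.$$

Then ‖w‖_{BV} ≤ Cη. Put h̃ = φh on e^⊥.

For ε much smaller than σ, choose a 2Rε-separated set Z in the union of the cubes S⁻, such that the (d−1)-discs of radius Rε about its points lie in those cubes. We can arrange that

$$\tfrac14(2R\varepsilon)^{1-d}\le\#Z\le C\varepsilon^{1-d}.$$

Over the disc about each z ∈ Z, replace the flat boundary of E by the graph of εh̃((·−z)/ε). Call the new set E₂, and put

$$W_2=W_1+\sum_{z\in Z}w\Big(\frac{\cdot-z}{\varepsilon}\Big),\qquad V_2=1_{E_2}+W_2 .$$

These changes increase the perimeter of E, and the variation of W₁, by at most Cη.

Fix z ∈ Z∩S⁻, and rescale so that B(z,ε) becomes B. The rescaled function V₀ = 1_{E₂} + W₁ equals α_S + 1_A on B_{κ+1}. By (2.12) it satisfies NV₀ ≤ 1 + α_S on B. Lemma 4 and Lemma 11(ii) give, on B,

$$N_{\le1}v\le NV_2(z+\varepsilon\,\cdot)-\alpha_S-4a\le\max\{N_{\le\kappa}v,\ 1-a\}\le Nv.$$

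By Lemma 11(iii), |DNV₂|(B(z,ε)) ≥ c₀ε^{d−1}. These balls are disjoint, and they lie in T when ε is small. So |DNV₂|(T) ≥ c₁.

Moreover, V₂ is as close to V in L¹ as we please when σ, and then ε, are small. By (F1) we may assume that |DNV₂|(ℝ^d∖T) ≥ ‖DNV‖ − c₁/4. Thus

$$\|DNV_2\|\ge\|DNV\|+3c_1/4.$$

*Step 4: restoring the facets.* Mollify W₂ to obtain W′. This does not increase its variation. Over each S⁻, replace the function whose graph bounds E₂ by its averages over the cells of a fine grid. Call the resulting set E′.

The vertical walls so created have total area at most a constant times the L¹ norm of the gradient of that function, and so at most Cη in all. Slightly shrunken horizontal cells serve as the new facets.

Together with (2.11), this gives (2.8). As the grid and the mollifier become fine, V′ → V₂ in L¹. So (F1) gives (2.9). □

### 2.5 Completion of the Proof of Theorem 2

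Proposition 8 allows us to apply Proposition 7, so ω is carried by the Cantor and jump parts of μ. Propositions 10 and 12 then give ω = 0. By Proposition 7 again,

$$\|DF_n-\nabla F\,dx\|\to0.$$

For a constant sequence this says that D^s Mu = 0, for every u ∈ BV. For a general sequence it then says that ∇Mu_n → ∇Mu in L¹ along a subsequence of every subsequence, and hence along the whole sequence. □
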